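# JUMPS IN THE PATHS OF LASSO-TYPE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

For $0<\gamma<1$, the global minimizer of the residual sum of squares plus $\lambda\sum|\beta_j|^\gamma$ is a discontinuous function of $\lambda$. We ask how many jumps it has. It can visit all $2^p$ models, even for designs arbitrarily close to orthonormal. However, for any fixed normalized design with singular values bounded away from 0, and errors with finite Fisher information, the expected number of jumps is $O(p\sqrt{1+R})$, where $R$ is the signal-to-noise ratio per coefficient. With normal errors, this order is attained for $R$ up to an exponential in $p$, provided the fixed lower bound on the singular values is small enough. We also treat singular designs under a sparse eigenvalue condition.

**1. Introduction.** Suppose that

$$Y=X\beta+\varepsilon, \tag{1}$$

where $X$ is a fixed $n\times p$ matrix with columns $x_1,\dots,x_p$, and the errors are i.i.d. with mean 0 and variance $\sigma^2$. Fix $0<\gamma<1$. A Bridge estimate [Frank and Friedman (1993)] is a global minimizer of

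$$F_\lambda(u)=Q(u)+\lambda P(u),\qquad Q(u)=\|Y-Xu\|^2,\qquad P(u)=\sum_{j=1}^p|u_j|^\gamma. \tag{2}$$

Multiplying $X$ by a constant only rescales $\lambda$ and the estimate, so we assume that $\|x_j\|\le1$.

Knight and Fu (2000) found the limiting distribution of this estimator for a given tuning sequence. They observed that it has a "no man's land": a coefficient is either 0 or some distance away from 0. In finite samples, every nonzero coordinate of a minimizer has absolute value at least

$$g(\lambda)=[(1-\gamma)\lambda]^{1/(2-\gamma)} \tag{3}$$

(see Lemma A in the Appendix). As $\lambda$ varies, a covariate can therefore enter or leave the model only through a jump. In practice $\lambda$ is chosen by examining the whole path, and it is natural to ask how many jumps there are.

By a *path* we mean any choice of a minimizer for each $\lambda>0$. Let $N(\lambda_0)$ be the smallest number of discontinuities that a path can have in $(\lambda_0,\infty)$, and put $N=N(0)$. The path visits at most $N+1$ models outside its jump points.

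Much is known at the two ends of the range of $\gamma$. For penalized subset selection ($\gamma=0$), the model size is monotone in $\lambda$, so there are at most $p$ jumps. The Lasso path ($\gamma=1$) is continuous but can have $(3^p+1)/2$ linear pieces [Mairal and Yu (2012)]. Li and Singer (2018) bounded the number of pieces by a polynomial when the design is randomly perturbed. For $0<\gamma<1$, Yukawa and Amari (2016) showed that the path is discontinuous, and Chen, Ge, Wang and Ye (2014) showed that minimizing (2) is strongly NP-hard. We know of no earlier count of the jumps.

Let $s$ be the smallest singular value of $X$ and put

$$R=\frac{\|X\beta\|}{\sigma\sqrt p}.$$

For normal errors and full column rank, we will show that

$$E(N)\le\frac{6}{1-\gamma}\;p\,(1+R^2)^{1/4}\,s^{-1/(2-\gamma)}. \tag{4}$$

The design is not perturbed; the errors supply all the randomness. The no man's land, which forces the jumps, is also what keeps their expected number small.

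The proof adapts the isolation lemma of combinatorial optimization [Mulmuley, Vazirani and Vazirani (1987); Beier and Vöcking (2006)]. The no man's land takes the place of integrality. The square root in (4) comes from balancing two kinds of jumps. A similar balance gives the noise dependence of the simplex method in Bach and Huiberts (2025).

Section 2 treats the worst case, and Section 3 gives upper bounds on the expected number of jumps. Section 4 shows that the dependence of (4) on $p$ and $R$ cannot be improved. Singular designs and some remaining questions are taken up in Section 5.

**2. The worst case.** If $X^TX$ is close enough to the identity, the Lasso changes its model at most $p$ times. Indeed, on an active set $S$ with sign vector $e$, its derivative in $\lambda$ is $-(X_S^TX_S)^{-1}e/2$. This has signs $-e$, so no covariate leaves as $\lambda$ decreases. On such designs, then, both $\gamma=0$ and $\gamma=1$ give short paths. Every exponent in between behaves differently.

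THEOREM 1. *For every $0<\gamma<1$ and every $p$, there are data $(X,Y)$, with $X^TX$ arbitrarily close to the identity, for which each subset of $\{1,\dots,p\}$ is the support of the unique minimizer of* (2) *for some $\lambda$. In particular, $N\ge2^p-1$.*

PROOF. Take $0<\delta<1$ and $c_j=1+\delta2^{-j}$, so that the subset sums of the $c_j$ are distinct. With $e_0,\dots,e_p$ orthonormal, put

$$x_j=c_j^{1/2-1/\gamma}e_j+\sqrt\delta\,c_j^{1-1/\gamma}e_0,\qquad Y=\sum_{j=1}^p\sqrt{c_j}\,e_j .$$

Then $X^TX$ tends to the identity as $\delta\to0$, and a common rescaling makes $\|x_j\|\le1$. In the variables $v_j=c_j^{-1/\gamma}u_j$,

$$F_\lambda=\sum_jc_j\left[(1-v_j)^2+\lambda|v_j|^\gamma\right]+\delta\Big(\sum_jc_jv_j\Big)^2 .$$

Given a subset $S$, define

$$m=\sum_{j\in S}c_j,\qquad q=\frac{2(1-\gamma)}{2-\gamma},\qquad\alpha=\frac1{1+\delta qm},\qquad\lambda_S=\frac{2}{2-\gamma}\,q^{1-\gamma}\alpha^{2-\gamma}.$$

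Since $1-\delta q\alpha m=\alpha$, we have, up to a constant,

$$F_{\lambda_S}=\sum_jc_j\left[v_j^2-2\alpha v_j+\lambda_S|v_j|^\gamma\right]+\delta\Big(\sum_jc_jv_j-q\alpha m\Big)^2 .$$

By the equality case of the one-variable lemma in the Appendix of Knight and Fu (2000), each bracket is minimized at exactly two points, $0$ and $q\alpha$. Among the vectors with these entries, the last term vanishes only for the one with support $S$. That vector is therefore the unique minimizer.

The $2^p$ values $\lambda_S$ are distinct. By Lemma A, every path has a discontinuity strictly between any two consecutive ones. □

The minimizers at the $\lambda_S$ are unique, so (3) shows that their supports survive small changes in the data. Theorem 1 thus holds on an open set of data. The construction is a kind of counter, in the spirit of exponential examples in parametric integer programming [Carstensen (1983)].

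**3. The expected number of jumps.** In this section $X$ has full column rank. We assume that the errors have an absolutely continuous density with finite Fisher information $\mathcal I$; for normal errors, $\mathcal I=1/\sigma^2$. Let $b$ be the least squares estimator and define

$$A=\sum_{j=1}^p\left[(X^TX)^{-1}\right]_{jj}^{1/2},\qquad m_2=E\|Xb\|^2,\qquad m_\gamma=E\,P(b).$$

For unit columns, $A$ is the sum of the square roots of the variance inflation factors.

THEOREM 2. *Under the assumptions of this section, the following bounds hold.*

(a) *For every $\lambda_0>0$,*

$$E\,N(\lambda_0)\le3\left(\frac{A\sqrt{\mathcal I}\,m_2}{g(\lambda_0)}\right)^{1/2}.$$

(b) *For the whole path,*

$$E(N)\le\frac6{1-\gamma}\left(A\sqrt{\mathcal I}\;m_2^{(1-\gamma)/(2-\gamma)}\,m_\gamma^{1/(2-\gamma)}\right)^{1/2}.$$

PROOF. We first show that near ties between different sign vectors are unlikely. Fix $\lambda$ and write $g=g(\lambda)$. Let $\mathcal U_\lambda$ be the closed set of vectors whose nonzero coordinates all have absolute value at least $g$. It contains every minimizer of $F_\lambda$.

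For $e\in\{-1,0,1\}^p$, let $f_e$ be the minimum of $F_\lambda$ over the vectors in $\mathcal U_\lambda$ with sign vector $e$. Let $\Gamma(\lambda)$ be the difference between the two smallest of these $3^p$ numbers. We claim that

$$\Pr\{\Gamma(\lambda)\le\eta\}\le\frac{\eta A\sqrt{\mathcal I}}{g(\lambda)}\qquad\text{for all }\eta>0. \tag{5}$$

Define

$$D_j^{\pm}=\min_{e:\,e_j\ne\pm1}f_e-\min_{e:\,e_j=\pm1}f_e .$$

If $\Gamma(\lambda)\le\eta$, then one of these $2p$ quantities lies in $[-\eta,\eta]$.

Let $d_j$ be the $j$th column of $X(X^TX)^{-1}$, so that $\sum\|d_j\|=A$. Replacing $Y$ by $Y+td_j$ changes $F_\lambda(u)$ by $-2tu_j$, plus a term not involving $u$. Hence $D_j^+$ increases in $t$ at rate at least $2g$, and $D_j^-$ decreases at rate at least $2g$. Each set $\{|D_j^\pm|\le\eta\}$ therefore meets every line parallel to $d_j$ in length at most $\eta\|d_j\|/g$.

Let $\varphi$ be the density of $Y$ and let $v=d_j/\|d_j\|$. On almost every line parallel to $v$, the supremum of $\varphi$ is at most half the integral of $|\partial_v\varphi|$ along the line. The score $\partial_v\varphi/\varphi$ has variance $\mathcal I$, so $\int|\partial_v\varphi|\le\sqrt{\mathcal I}$. Thus

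$$\Pr\{|D_j^\pm|\le\eta\}\le\frac{\eta\|d_j\|\sqrt{\mathcal I}}{2g},$$

and summing gives (5).

By (5) and Lemma A, with probability 1 the minimizer is unique at every rational $\lambda$. The number of jumps is then the supremum, over finite rational grids, of the number of changes of sign vector.

Take a grid $\lambda_1<\dots<\lambda_\ell$ with minimizers $u^1,\dots,u^\ell$, and put $\pi_i=P(u^i)-P(u^{i+1})$. Optimality at $\lambda_i$ and at $\lambda_{i+1}$ gives

$$\lambda_i\pi_i\le Q(u^{i+1})-Q(u^i)\le\lambda_{i+1}\pi_i .$$

In particular, $\pi_i\ge0$. Since $Q(b)\le Q(u^i)\le\|Y\|^2$ and $P(u^1)\le P(b)$, telescoping gives

$$\sum_i\lambda_i\pi_i\le\|Xb\|^2,\qquad\sum_i\pi_i\le P(b). \tag{6}$$

Moreover, $u^{i+1}\in\mathcal U_{\lambda_i}$ and

$$F_{\lambda_i}(u^{i+1})-F_{\lambda_i}(u^i)\le(\lambda_{i+1}-\lambda_i)\pi_i .$$

A change of sign vector thus involves either a large drop in the penalty or a near tie. Precisely, for any $\delta_i>0$,

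$$1\{\operatorname{sgn}u^i\ne\operatorname{sgn}u^{i+1}\}\le\frac{\pi_i}{\delta_i}+1\{\Gamma(\lambda_i)\le(\lambda_{i+1}-\lambda_i)\delta_i\}. \tag{7}$$

We sum (7), take expectations and use (5) and (6). Refining the grid can only increase the number of changes, so the resulting Riemann sum may be replaced by its integral. Monotone convergence then gives a bound for the supremum over grids.

For (a), take grids in $(\lambda_0,\infty)$ and $\delta_i=\vartheta/\lambda_i$. This gives

$$E\,N(\lambda_0)\le\frac{m_2}\vartheta+\vartheta A\sqrt{\mathcal I}\int_{\lambda_0}^\infty\frac{d\lambda}{\lambda g(\lambda)}=\frac{m_2}\vartheta+\frac{\vartheta A\sqrt{\mathcal I}\,(2-\gamma)}{g(\lambda_0)} .$$

For (b), take $\delta_i=\vartheta/\max(\lambda_i,\lambda_*)$ with $\lambda_*=m_2/m_\gamma$. This gives

$$E(N)\le\frac{2m_2}\vartheta+\vartheta A\sqrt{\mathcal I}\int_0^\infty\frac{d\lambda}{\max(\lambda,\lambda_*)g(\lambda)}=\frac{2m_2}\vartheta+\frac{\vartheta A\sqrt{\mathcal I}\,(2-\gamma)^2}{(1-\gamma)g(\lambda_*)} .$$

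Both conclusions follow on minimizing over $\vartheta>0$. For (b) we also use $g(\lambda_*)\ge(1-\gamma)\lambda_*^{1/(2-\gamma)}$. □

To obtain (4), note that $A\le p/s$ and $m_2=p\sigma^2(1+R^2)$. Hölder's and Jensen's inequalities give $m_\gamma\le p^{1-\gamma/2}(m_2/s^2)^{\gamma/2}$. Substituting in (b) yields (4) for normal errors. For other errors it yields (4) with the extra factor $(\sigma^2\mathcal I)^{1/4}$.

For normal errors, part (a) becomes

$$E\,N(\lambda_0)\le3p\left(\frac{\sigma(1+R^2)}{s\,g(\lambda_0)}\right)^{1/2}. \tag{8}$$

Under pure noise, the orthonormal design has exactly $p$ jumps. By (4), every well conditioned design has the same order on average, although by Theorem 1 its worst response may give exponentially many.

EXAMPLE 1. Consider the limiting objective function in Theorem 5(b) of Knight and Fu (2000),

$$V(u)=-2u^TW+u^TCu+\lambda\sum_{j:\,\beta_j=0}|u_j+t_j|^\gamma,\qquad W\sim N(0,\sigma^2C).$$

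Here $C$ is a nonsingular correlation matrix and $t$ is a local parameter. Suppose that $q\ge1$ of the $\beta_j$ are 0, and let $t_2$ be the corresponding part of $t$. Let $\tilde C$ be the Schur complement in $C$ of the block belonging to the nonzero $\beta_j$.

Minimizing over the unpenalized coordinates reduces $V$ to (2), with $X=\tilde C^{1/2}$ and $Y\sim N(Xt_2,\sigma^2I)$. The columns of $X$ have norm at most 1. The smallest eigenvalue of $\tilde C$ is at least the smallest eigenvalue $\kappa$ of $C$. By (4), the expected number of jumps of $\operatorname{argmin}(V)$ over all $\lambda>0$ is at most

$$\frac6{1-\gamma}\;q\left(1+\frac{t_2^T\tilde Ct_2}{q\sigma^2}\right)^{1/4}\kappa^{-1/(4-2\gamma)} .$$

At a fixed parameter ($t=0$), this is linear in the number of irrelevant covariates. □

**4. Attaining the bound.** One might suspect that the growth with $R$ in (4) is an artifact of the proof. The next result shows that it is real, and that the exponent is correct.

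THEOREM 3. *There are positive constants $s_0$, $R_0$ and $c$, depending only on $\gamma$, with the following property. Suppose that*

$$0<s\le s_0,\qquad\max(R_0,s^{-2})\le R\le s\,2^{p/6-1}.$$

*Then there is a model* (1) *with normal errors, $\|x_j\|\le1$, smallest singular value at least $s$ and $\|X\beta\|\le R\sigma\sqrt p$, and there is a $\lambda_0$ with $g(\lambda_0)\ge cR\sigma$, such that*

$$E\,N(\lambda_0)\ge c\,p\sqrt{R/s}.$$

PROOF. We take $\sigma=1/R$ and build the design from orthogonal blocks. Within a block, covariates come in pairs, and each pair acts as a two-position switch. Constants in $O(\cdot)$ depend only on $\gamma$. The symbol $o(\cdot)$ refers to $R\to\infty$, uniformly in $s\in[R^{-1/2},s_0]$ and $\lambda\in[1/8,1/4]$.

*The block.* Put

$$k=\lceil\log_2(R/s)\rceil,\qquad\omega=1000\sqrt{s\sigma/k},\qquad W=k\omega .$$

Since $\sigma\le s^2$ and $k=O(\log R)$, we have

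$$k\sigma=o(\omega),\qquad W^2=o(\omega),\qquad\sqrt k\,W=o(1). \tag{9}$$

Choose the integer $\nu$ so that $H=2^\nu W$ satisfies $1/8<\sqrt k\,H\le1/4$. For large $R$, we have $1\le\nu\le k$. The block has $m=2k+\nu$ weights $w_j$:

- $k$ *light* weights equal to $\omega$;
- the weights $W,2W,\dots,2^{\nu-1}W$;
- $k$ weights equal to $H$.

For large $R$, $\sum w_j^2\le1/4$. For any signs $\tau_j=\pm1$, we can write

$$\sum_j\tau_jw_j=WJ+\omega L, \tag{10}$$

where $J$ is an odd integer and $L\in[-k,k]$ is the sum of the light signs. All odd $J$ with $|WJ|<(k+1)H$ occur. Hence every point of $[-kH,kH]$ is within $\omega$ of a sum (10).

With $e_0,e_j,e_j'$ orthonormal, take the $2m$ columns and the mean response to be

$$x_j^\pm=e_j\pm(se_j'+w_je_0),\qquad\mu=\sum_{j=1}^me_j+te_0,\qquad t=kH/2 .$$

We will take $s_0\le1/2$, so the columns have squared norm at most 2. They are normalized at the end.

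Let $\xi_0,\xi_j,\xi_j'$ be the error coordinates. We work on the event that the sum of their absolute values is at most $18k\sigma$. By Markov's inequality, this event has probability at least $1/2$.

For coefficients $u_j^\pm$, write $a_j=u_j^++u_j^-$ and $d_j=u_j^+-u_j^-$. The criterion is $\sum_jh_j+r^2$, where

$$h_j=(1+\xi_j-a_j)^2+(\xi_j'-sd_j)^2+\lambda\left(|u_j^+|^\gamma+|u_j^-|^\gamma\right),\qquad r=t+\xi_0-\sum_jw_jd_j .$$

*Each pair is a switch.* Suppose first that $s=\xi_j=\xi_j'=0$. By strict subadditivity of $|\cdot|^\gamma$, every minimizer of $h_j$ has one coordinate equal to 0. The other coordinate lies in $[3/4,1]$, because $\lambda\le1/4$.

The function $h_j$ is jointly continuous in its arguments and parameters, and it dominates its penalty. By compactness, there is $s_0\in(0,1/2]$ with the following property. If $s,|\xi_j|,|\xi_j'|\le s_0$, then any point with $h_j\le\min h_j+s_0$ has one coordinate in $[1/2,2]$ and the other smaller than $g(1/16)$ in absolute value. At a minimizer of $h_j$, or of the whole criterion, such a small coordinate must be 0, by Lemma A(a).

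For $z\in[0.9,1.1]$, let $\Upsilon(z)$ be the solution $v\in[1/2,2]$ of

$$(1+s^2)v+\tfrac12\lambda\gamma v^{\gamma-1}=z .$$

The left side has derivative between $7/8$ and $5/4$ on this interval. So $\Upsilon$ is well defined, $4/5\le\Upsilon'\le8/7$, and $\Upsilon''=O(1)$. Put $U=\Upsilon(1)$. Then $1/2\le U\le1$ and $dU/d\lambda\le-\gamma/4$.

Without noise, the minimizers of $h_j$ are $(U,0)$ and $(0,U)$. With noise, the value at each of these points exceeds $\min h_j$ by $O(|\xi_j|+|\xi_j'|)$. Since $t/U\le kH$, we can choose signs $\tau_j^*$ with

$$\Big|t-U\sum_j\tau_j^*w_j\Big|\le\omega .$$

Comparison with the corresponding vector shows that every global minimizer satisfies

$$\sum_j(h_j-\min h_j)+r^2=o(1).$$

For large $R$, each pair therefore has exactly one nonzero coefficient $U_j\in[1/2,2]$. Write $d_j=\tau_jU_j$. The stationarity equation for this coefficient is

$$U_j=\Upsilon\big(1+\xi_j+\tau_j(s\xi_j'+w_jr)\big). \tag{11}$$

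*The signs track $t/U$.* Replace the signs $\tau_j$ by $\tau_j^*$, keeping the $U_j$ fixed. This leaves the penalty and the $a_j$ unchanged. It increases $\sum h_j$ by at most

$$4s\sum_j|\xi_j'|U_j\le144ks\sigma=(0.012W)^2 .$$

By (9) and (11), we also have $\sum w_j|U_j-U|\le\frac27|r|+o(\omega)$. Optimality of the original vector now gives

$$|r|\le\omega+\tfrac27|r|+o(\omega)+0.012W,$$

so $|r|\le W/50$ for large $R$.

Expand (11) about 1, substitute in the definition of $r$, and use (9) and (10). This gives

$$\theta r=t-U(WJ+\omega L)+o(\omega), \tag{12}$$

where $\theta=1+\Upsilon'(1)\sum w_j^2$. Note that $\theta$ lies in $[1,9/7]$ and is the same for all minimizers at a given $\lambda$. In particular,

$$|t/U-WJ-\omega L|\le W/8 . \tag{13}$$

*Counting.* As $\lambda$ increases over $[1/8,1/4]$, the ratio $t/U$ increases through an interval of length at least $\gamma t/32\ge\gamma\sqrt k/512$. Call a range of $\lambda$ a *window* if $t/U$ runs over $[(J_0-\frac12)W,(J_0+\frac12)W]$ for some odd $J_0$. The windows are disjoint. For large $R$ there are at least $c_1\sqrt{R/s}$ of them, where $c_1>0$ depends only on $\gamma$.

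Since $|\omega L|\le W$, (13) forces $J=J_0$ throughout a window. It also forces $L\le-3k/8$ at the left end and $L\ge3k/8$ at the right end.

We next show that one jump cannot change $L$ by much. Take two minimizers at the same $\lambda$ in a window, with values $(L,r)$ and $(L',r')$, where $L'>L$. Some light pair $j$ has $d_j<0$ in the first and $d_j>0$ in the second. Exchanging $u_j^+$ and $u_j^-$ changes the criterion by

$$4d_j(s\xi_j'+\omega r+\omega^2d_j),$$

and this must be nonnegative at both minimizers. Since $|d_j|\le2$, we get

$$\omega r\le-s\xi_j'+2\omega^2,\qquad\omega r'\ge-s\xi_j'-2\omega^2 .$$

Thus $r-r'\le4\omega$. On the other hand, (12) gives

$$\theta(r-r')=U\omega(L'-L)+o(\omega).$$

Hence $L'-L\le11$ for large $R$.

By Lemma A(c), $L$ is constant along a path between discontinuities. Its values on either side of an isolated discontinuity are attained by minimizers at that point. Every path therefore has at least $3k/44$ discontinuities in each window. The expected number of jumps of the block in $[1/8,1/4]$ is thus at least $c_2k\sqrt{R/s}$, with $c_2=3c_1/88$.

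*Assembling the design.* The hypothesis on $R$ gives $p\ge6k\ge2m$. Take $\lfloor p/(2m)\rfloor\ge p/(12k)$ orthogonal copies of the block, and divide their columns by $\sqrt2$. Complete the design with orthonormal columns that are orthogonal to all the blocks.

The columns now have norm at most 1. The smallest singular value is at least $s$, because

$$\tfrac12(a_j^2+s^2d_j^2)\ge s^2\left[(u_j^+)^2+(u_j^-)^2\right].$$

Let $X\beta$ be the projection of the combined mean on the column space. This does not change $X^TY$, and so does not change the minimizers. Each block has $\|\mu\|^2\le2m$, so $\|X\beta\|\le\sqrt p=R\sigma\sqrt p$. After the rescaling, the jumps counted above lie in $(1/16,\infty)$, and we take $\lambda_0=1/16$.

Finally, each block has finitely many jumps with probability 1, by Theorem 2. By (5), it has probability 0 of jumping at any given $\lambda$. The blocks are independent, so their jumps are almost surely distinct and the counts add. □

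Theorem 3 matches (8) up to a constant depending on $\gamma$, simultaneously in $p$, $R$ and $s$ over the stated range.

It also settles the order for the whole path on well conditioned designs. Fix $s\le s_0$ and let $\bar N(p,R)$ be the supremum of $E(N)$ over normal models with $\|x_j\|\le1$, smallest singular value at least $s$ and $\|X\beta\|\le R\sigma\sqrt p$. Then

$$\bar N(p,R)\asymp p\sqrt{1+R}\qquad\text{for }0\le R\le s\,2^{p/6-1},$$

with constants depending only on $\gamma$ and $s$. The upper bound is (4). The lower bound comes from Theorem 3 when $R\ge\max(R_0,s^{-2})$, and from the orthonormal design otherwise.

**5. Other issues.**

*Singular designs.* When $X$ does not have full column rank, the directions $d_j$ used for (5) are not available. For normal errors, a different argument controls the sparse part of the path.

Fix $1\le k\le p$. Let $\Lambda_k$ be the supremum of those $\lambda$ at which some minimizer has more than $k$ nonzero coordinates, or 0 if there are none. Write $\Pi_S$ for the projection on the span of $\{x_j:j\in S\}$. With $Z$ standard normal, put

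$$\|y\|_*=\max_{|S|\le k}\|\Pi_Sy\|,\qquad M^2=E\|Y\|_*^2,\qquad D^2=E\|Z\|_*^2 .$$

THEOREM 4. *Suppose that the errors are normal, and that for some $\rho>0$ we have $\|Xv\|\ge\rho\|v\|$ whenever $v$ has at most $2k$ nonzero coordinates. Then for every $\lambda_0>0$,*

$$E\,N\big(\max(\lambda_0,\Lambda_k)\big)\le\frac{6M}{\rho\,g(\lambda_0)}\left(\frac{MD}\sigma\right)^{1/2}.$$

PROOF. Redefine $\mathcal U_\lambda$ and $\Gamma(\lambda)$ using only vectors with at most $k$ nonzero coordinates, and write $g=g(\lambda)$. The function

$$f(y)=\max_{u\in\mathcal U_\lambda}\left[y^TXu-\tfrac12\|Xu\|^2-\tfrac12\lambda P(u)\right]$$

is convex. Comparison with $u=0$ shows that any maximizer satisfies $\|Xu\|\le2\|y\|_*$.

Let $0<\eta\le\sigma\rho g$ and $h=\eta/(\rho g)$, and take $Z$ independent of $Y$. Suppose that $\Gamma(\lambda)\le\eta$. Let $u$ be a maximizer at $Y$, and let $u'$ be the best vector with a different sign vector. Then $\|X(u'-u)\|\ge\rho g$ and

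$$f(Y+hZ)\ge f(Y)+hZ^TXu+\left(hZ^TX(u'-u)-\eta/2\right)_+ .$$

Since $E(Z_1-1/2)_+>0.19$, averaging over $Z$ adds at least $0.19\eta$ to $f(Y)$ on this event. Off the event it adds a nonnegative amount, by convexity. Hence

$$0.19\,\eta\,\Pr\{\Gamma(\lambda)\le\eta\}\le Ef(Y+hZ)-Ef(Y).$$

Put $\sigma'=(\sigma^2+h^2)^{1/2}$, so that $\sigma'-\sigma\le h^2/(2\sigma)\le\sigma/2$. The right side equals $Ef(X\beta+\sigma'Z)-Ef(X\beta+\sigma Z)$. Using a maximizer at $X\beta+\sigma'Z$, we can bound it by

$$2(\sigma'-\sigma)\,E\big[\|Z\|_*\|X\beta+\sigma'Z\|_*\big]\le\frac{h^2}{\sigma}D\Big(M+\frac{\sigma D}2\Big)\le\frac{3h^2MD}{2\sigma}.$$

The last step uses $\sigma D\le M$, which follows from symmetry and the triangle inequality. We conclude that

$$\Pr\{\Gamma(\lambda)\le\eta\}\le\frac{8\eta MD}{\sigma\rho^2g(\lambda)^2}. \tag{14}$$

Now follow the proof of Theorem 2(a), with (14) in place of (5). The restriction on $\eta$ holds for fine enough grids. Sum (7) only over those $i$ with $\lambda_i>\Lambda_k$. For these $i$, the minimizers are $k$-sparse, so $\sum\lambda_i\pi_i\le\|Y\|_*^2$. Since

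$$\int_{\lambda_0}^\infty\frac{d\lambda}{\lambda g(\lambda)^2}\le\frac1{g(\lambda_0)^2},$$

the expected count is at most

$$\frac{M^2}{\vartheta}+\frac{8\vartheta MD}{\sigma\rho^2g(\lambda_0)^2}.$$

Minimizing over $\vartheta$ completes the proof. □

From $Ee^{\chi_k^2/4}=2^{k/2}$ we get $D^2\le6k\log(ep/k)$. Also $M\le\|X\beta\|+\sigma D$. Suppose, for instance, that

$$\|X\beta\|^2=O\big(\sigma^2k\log(ep/k)\big),\qquad g(\lambda_0)^2\ge\sigma^2\log(ep/k).$$

Then the bound in Theorem 4 is $O\big(k\sqrt{\log(ep/k)}/\rho\big)$, however large $p$ is compared with $n$.

*Remaining questions.* We have not determined whether $2^p-1$ is the largest possible value of $N$. The power of $s$ is sharp in (8), but we do not know whether the larger power in (4) is needed for the whole path. Our upper bounds diverge as $\gamma\to1$, because the no man's land closes, so they give no information about the Lasso. Finally, they count the models on the path and do not provide a fast way of finding them.

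## APPENDIX

We collect the deterministic facts used above. Part (a) is a form of the gap noted by Knight and Fu (2000) and studied by Chen, Xu and Ye (2010). The argument for (b) is that of Hu, Li, Meng and Yang (2021).

LEMMA A. *Let $X$ and $Y$ be arbitrary and let $\lambda>0$.*

(a) *If $u$ minimizes $F_\lambda$ and $u_j\ne0$, then $\|x_j\|^2|u_j|^{2-\gamma}\ge(1-\gamma)\lambda$.*

(b) *Two minimizers of $F_\lambda$ with the same sign vector are equal.*

(c) *Suppose that $\lambda_i\to\lambda$ and that $u^i$ minimizes $F_{\lambda_i}$. Then $(u^i)$ is bounded. If a subsequence converges to $u$, then $u$ minimizes $F_\lambda$, and $\operatorname{sgn}u^i=\operatorname{sgn}u$ eventually along that subsequence. Consequently, a path is continuous wherever the minimizer is unique, and its sign vector is constant on any interval where it is continuous.*

(d) *Suppose that the minimizer is unique at every rational $\lambda>\lambda_0$. Then $N(\lambda_0)$ equals the supremum, over finite rational grids in $(\lambda_0,\infty)$, of the number of consecutive grid points with different sign vectors.*

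PROOF. (a) Stationarity in $u_j$ gives $2u_jx_j^T(Y-Xu)=\lambda\gamma|u_j|^\gamma$. Setting $u_j$ to 0 therefore changes $F_\lambda$ by

$$\|x_j\|^2u_j^2-(1-\gamma)\lambda|u_j|^\gamma,$$

and this must be nonnegative.

(b) Suppose that $u\ne v$ are minimizers with the same sign vector, and let $\psi(t)=F_\lambda(u+t(v-u))$. Then

$$\psi''(t)=2\|X(v-u)\|^2-\lambda\gamma(1-\gamma)\sum_{j:\,u_j\ne0}(v_j-u_j)^2\,|u_j+t(v_j-u_j)|^{\gamma-2}.$$

This is strictly concave on $[0,1]$ and nonnegative at both ends, so it is positive in between. That contradicts $\psi'(0)=\psi'(1)=0$.

(c) Boundedness follows from $\lambda_iP(u^i)\le\|Y\|^2$. Limits are minimizers by continuity of the criterion. By (a), nonzero coordinates stay away from 0, so the signs are eventually those of the limit.

(d) Call the supremum $N'$. By (c), every path has a discontinuity strictly between any two consecutive grid points with different sign vectors. Hence $N(\lambda_0)\ge N'$.

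Conversely, suppose that $N'$ is finite. Then $N'$ points divide $(\lambda_0,\infty)$ into open intervals, on each of which the minimizers at rational $\lambda$ share one sign vector. By (b) and (c), every $\lambda$ in such an interval has exactly one minimizer with that sign vector, and this minimizer is continuous in $\lambda$. This defines a path with at most $N'$ discontinuities in $(\lambda_0,\infty)$. □
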